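# A Closed-Form Substitute for the Censored Score in Gaussian and Scale Mixture Models with Many Locations

Claude

*Autonomous unpublished manuscript*

## Abstract

Censored likelihoods for Gaussian-based models of spatial extremes contain a Gaussian distribution function whose dimension is the number of censored sites. One remedy is to add a nugget to the model. We leave the model unchanged and put the nugget in the estimating function, with a variance that falls from infinity at the threshold to zero at a slightly higher level. The result is a closed-form, exactly unbiased function of the exceedances, whose conditional expectation is the exact censored score at the higher level. This identity holds for every smooth nonsingular Gaussian copula model, and hence for transformed scale mixtures given the scale.

For Gaussian mean and covariance parameters we prove a finite-sample efficiency bound, valid for every nonsingular covariance matrix. Relative to the full censored likelihood at the higher level, the loss has no explicit dependence on the number of sites. It is polynomial in the inverse gap between the levels, and only polylogarithmic in the condition number and in the fraction of information that survives censoring.

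For the Huser–Wadsworth model, with the random scale integrated out, a version of the function is asymptotically equivalent to the exact score as the sites fill a fixed domain. This last result assumes a fixed number of replicates, Matérn correlation with known smoothness, generalized Pareto margins with shape above $-1/2$, and mild conditions on the design.

## 1 Introduction

Transformed Gaussian scale mixtures can represent both asymptotic dependence and asymptotic independence, which makes them attractive for spatial extremes. They are normally fitted by censoring the observations below a high threshold. The likelihood then contains a Gaussian probability over all censored sites, and this factor is the main obstacle to using many locations.

Zhang, Shaby and Wadsworth (2022) avoid the factor by adding a nugget to the process and sampling the smooth field as a latent variable. Shi, Zhang and Shaby (2026) refine the approach with a multiplicative nugget. Both change the model, and both carry one latent value for every site and replicate. Their work raises a more basic question: is the Gaussian distribution function needed to extract the information in censored data?

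We show that, in several precise senses, it is not. Our construction also uses a nugget, but only to weight the data. Its variance depends on the observed value, and a divergence term removes exactly the bias that this dependence would cause. There are three results.

1. The estimating function requires only linear algebra on the exceedances. Its conditional expectation, given the data censored at a slightly higher level, is the exact censored score at that level (Theorem 3.1).
2. For Gaussian mean and covariance parameters, it attains the information at the higher level up to a factor that is polylogarithmic in the condition number, for a fixed gap between the levels (Theorem 3.2). No spatial structure or asymptotic regime is assumed. Composite marginal likelihoods can lose a power of the condition number.
3. For the model of Huser and Wadsworth (2019) on a dense design, the loss vanishes at the level of the score, even though the scale is latent and the link is nonlinear (Theorem 4.1, under the conditions of Section 4.1).

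Section 2 reviews the censored score and earlier ways of handling it. Section 3 gives the construction and its finite-sample properties, and Section 4 treats the latent scale. Section 5 discusses limitations. All theorems are proved in Appendix A.

## 2 Censored Inference for Scale Mixtures

### 2.1 The Censored Score

A transformed scale mixture has the form $X(\mathbf s)=R\,g\{Z(\mathbf s)\}$, with $Z$ Gaussian and $R>0$ independent of $Z$ (Huser, Opitz and Thibaud, 2017; Huser and Wadsworth, 2019). The data are an increasing transformation of $X$. Given $R$, the observations at $D$ sites satisfy
$$
Z_i=\psi_i(Y_i;\vartheta),\qquad Z\sim N(0,\Sigma_\vartheta),\tag{1}
$$
with $\psi_i$ increasing. The parameter $\vartheta$ may include $R$. Since $\psi_i$ may vary with $i$, model (1) also covers mixtures with a spatially varying scale, such as that of Shi et al. (2024), given the scale.

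Let a dot denote differentiation in one coordinate of $\vartheta$. We call $v_i(z)=-\dot\psi_i\{\psi_i^{-1}(z)\}$ the *velocity* at site $i$, and write $v=(v_i(Z_i))_i$. The score of the uncensored data is
$$
s=Z^\top\Sigma^{-1}v-\sum_i v_i'(Z_i)+\tfrac12\{Z^\top\Sigma^{-1}\dot\Sigma\Sigma^{-1}Z-\operatorname{tr}(\Sigma^{-1}\dot\Sigma)\}.
$$

Let $u=(u_i)$ be the thresholds on the Gaussian scale. Put $U=\{i:Z_i>u_i\}$, and let $\mathcal F_u$ be generated by the variables $\max(Z_i,u_i)$. By Fisher's identity, the censored score is
$$
s_u=\mathrm E(s\mid\mathcal F_u).
$$
It does not depend on how $\psi_i$ is defined below the threshold. Stacking the coordinates of $\vartheta$, we write $\mathcal I=\operatorname{Var}s$ and $\mathcal I_u=\operatorname{Var}s_u$.

An estimating function $f$ with mean zero has Godambe information
$$
\mathcal G(f)=\mathrm E(sf^\top)(\operatorname{Var}f)^{-1}\mathrm E(fs^\top).
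$$
Under the usual regularity conditions, its inverse is the asymptotic covariance of a consistent root based on independent replicates. If $f$ is $\mathcal F_u$-measurable, then $\mathcal G(f)\preceq\mathcal I_u$.

### 2.2 Earlier Approaches

The Gaussian probability or its gradient can be simulated (Genz, 1992; Hajivassiliou and McFadden, 1998; Botev, 2017), and estimators can be trained on simulated data (Richards et al., 2024). Other methods use low-dimensional margins. For censored Gaussian vectors, the pairwise estimators of Wu, Dimakis and Sanghavi (2019) and Bhattacharyya et al. (2025) have sample size guarantees that grow with the square of the condition number.

Integration by parts (Stein, 1981) has long been used to remove normalizing constants. Related estimators are those of Amemiya (1974) for multivariate Tobit models, de Fondeville and Davison (2018) for Pareto processes, and Fischer, Gaunt and Swan (2023) for truncated distributions. Writing a score as the conditional expectation of a Gaussian divergence is also an established idea (Gobet, 2001; Corcuera and Kohatsu-Higa, 2011). What we add is a vector field for which the divergence is observable under censoring, represents the exact score, and has a variance that can be bounded in any dimension.

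## 3 Estimating Function

### 3.1 Construction

Fix $\vartheta$, and scale the coordinates so that $\Sigma_{ii}\le1$. Choose $\lambda>0$ and $\kappa$ with $\lambda I\preceq\Sigma\preceq\kappa\lambda I$. Choose a band width $\varepsilon\in(0,1]$ and a tolerance $\gamma\in(0,1]$. Let $\beta$ be a fixed smooth nondecreasing function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
$$
w(x)=\frac1\lambda\,\frac{e^{\Lambda\beta(x/\varepsilon)}-1}{e^\Lambda-1},\qquad \Lambda=\log(1+\kappa^3/\gamma),\qquad L=\frac{1+\Lambda}{\varepsilon}.
$$
With $W=\operatorname{diag}\{w(z_i-u_i)\}$ and $\Sigma_0=\Sigma-\lambda I$, put
$$
K=(I+W\Sigma_0)^{-1},\qquad M=KW.
$$
The symmetric matrix $M$ is a smooth function of $z$. It vanishes outside $U\times U$, and
$$
M_{UU}=\{\Sigma_{UU}+\operatorname{diag}(\tau_i^2)\}^{-1},\qquad \tau_i^2=\frac1{w(z_i-u_i)}-\lambda .
$$
Thus $M$ is a precision matrix with a nugget that is infinite below $u_i$ and zero above $u_i+\varepsilon$.

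For a vector field $F(z)$, define the Stein operator
$$
\mathcal SF=z^\top F-\sum_{i,j}\Sigma_{ij}\,\partial_jF_i .
$$
For a matrix field $G$, we obtain $\mathcal S^2G$ by applying $\mathcal S$ to each row and then to the resulting vector. Our estimating function is
$$
f_u=\mathcal S(Mv)+\tfrac12\,\mathcal S^2(M\dot\Sigma M).\tag{2}
$$
Replacing $M$ by $\Sigma^{-1}$ gives back $s$. The first term, written out, is
$$
\mathcal S(Mv)=z^\top Mv-\sum_{i\in U}\big\{(\Sigma M)_{ii}\,v_i'(z_i)+w'(z_i-u_i)(\Sigma K)_{ii}(K^\top v)_i\big\},\tag{3}
$$
where all matrices may be restricted to $U$.

**Theorem 3.1.** *In model (1), let $\Sigma$ be nonsingular. Let each $v_i$ be continuously differentiable, with $v_i(Z_i)$ and $v_i'(Z_i)$ square integrable. Then, for every $D$ and $u$:*

1. *$f_u$ is $\mathcal F_u$-measurable, has mean zero, and can be computed in $O(|U|^3)$ operations;*
2. *$\mathrm E(f_u\mid\mathcal F_{u+\varepsilon})=s_{u+\varepsilon}$;*
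3. *$\mathrm E(f_u-s_u)^2\le \mathrm E(f_u-f_{u-\varepsilon})^2$.*

Part 3 bounds the distance to the intractable score by a quantity that can be estimated by unconditional simulation from the model.

### 3.2 Efficiency Properties

Now let $Y\sim N(\mu_\vartheta,\Sigma_\vartheta)$, so that $v=\dot\mu$ is constant. This covers the multivariate Tobit model and the correlation parameters of any model (1) with known $\psi_i$. It also covers scale mixtures with identity link, when the scales are treated as parameters. We use
$$
f_u^\sharp=f_u-\mathcal S^2\{\partial(M\dot\mu)\},
$$
where $\partial$ denotes the Jacobian matrix. The extra term decouples the mean from the covariance, and it vanishes for covariance parameters.

**Theorem 3.2.** *Let $Y\sim N(\mu_\vartheta,\Sigma_\vartheta)$, with $\Sigma_{ii}\le1$ and $\lambda I\preceq\Sigma\preceq\kappa\lambda I$. Suppose that $\mathcal I$ is nonsingular and that $\mathcal I_{u+\varepsilon}\succeq\gamma_0\mathcal I$ for some $\gamma_0\in(0,1]$. There are absolute constants $c,c'>0$ for which the following holds. With $\gamma=c(\gamma_0\varepsilon/\kappa)^5$, the function $f_u^\sharp$ has the properties in part 1 of Theorem 3.1, and*
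$$
\mathcal G(f_u^\sharp)\ \succeq\ c'\left\{\frac{\varepsilon}{\log\big(2\kappa/(\gamma_0\varepsilon)\big)}\right\}^{10}\mathcal I_{u+\varepsilon}.
$$

The constants do not depend on the number of sites, the number of parameters, the thresholds or the covariance model. In threshold modeling the values just below the threshold are normally recorded. To compete with the censored likelihood at a chosen level, one therefore needs the model to hold from $\varepsilon$ below that level.

The logarithmic dependence on $\kappa$ matters because covariance matrices on dense designs are badly conditioned. Composite marginal likelihoods admit no comparable bound.

**Example 3.3.** Let $D$ be even, $e=(1,-1,\dots,1,-1)^\top/\sqrt D$ and $\Sigma_\vartheta=I-(1-\vartheta)ee^\top$. Fix a common threshold and let $\vartheta\to0$, so that $\kappa=1/\vartheta$ and $\mathcal I=\kappa^2/2$.

Write $Z=Z_0+\sqrt\vartheta\,Ne$, with $Z_0$ standard Gaussian on $e^\perp$ and $N$ an independent standard normal variable. Then $s=\kappa(N^2-1)/2$. With positive probability all coordinates of $Z_0$ exceed $u+\varepsilon$, so $\gamma_0$ can be held fixed. By Theorem 3.2, the efficiency of $f_u$ is at least a constant times $(\log\kappa)^{-10}$.

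Now take any fixed positive combination of the censored scores of nonempty proper subsets of sites. These margins stay nonsingular at $\vartheta=0$, so the covariance of the combination with $s$ is bounded. When all sites exceed, the combination is a polynomial that is negative at the origin. It therefore cannot vanish on an open subset of $e^\perp$, and by Fatou's lemma its variance stays away from zero. Its efficiency is $O(\kappa^{-2})$.

## 4 Inference with a Latent Scale

### 4.1 Model

Let $H(z)=-\log\{1-\Phi(z)\}$, and let $m=1/H'$ be the Mills ratio. The Huser–Wadsworth process is
$$
\log X(\mathbf s)=r+H\{Z(\mathbf s)\},
$$
where $r=\log R$ has the exponential density $\pi$ with rate $\alpha=(1-\delta)/\delta$. It is asymptotically dependent exactly when $\delta>1/2$.

Put $\mathcal H(x)=-\log \mathrm P(\log X>x)$. The data $Y$ are censored at a fixed level $y_0$, with $p=\mathrm P(Y\le y_0)\in(0,1)$ known, and are generalized Pareto above $y_0$. An exceedance $y$ therefore corresponds to the value $x$ of $\log X$ that solves
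$$
\mathcal H(x)=-\log(1-p)+\xi^{-1}\log\{1+\xi(y-y_0)/\sigma\}.\tag{4}
$$
Let $x_0$ correspond to $y_0$. The parameter is $\theta=(\delta,\rho,\sigma,\xi)$, and we assume the following.

- **(C1)** $\delta\in(0,1)$, $\sigma>0$ and $\xi>-1/2$. The field $Z$ has Matérn correlation with range $\rho$ and known smoothness $\nu>0$.
- **(C2)** The $D$ sites lie in $[0,1]^d$ and are at least $D^{-a_0}$ apart, for some fixed $a_0$. For every fixed subcube, the fraction of sites that it contains has a positive lower limit as $D\to\infty$.

The dimension $d$ is arbitrary, and the sites need not form a grid. Let $S$ be the exact score for $\theta$ from one replicate. It is the gradient of the logarithm of the censored likelihood after integration over $r$.

### 4.2 Eliminating the Scale

Given $r<x_0$, the Gaussian values at the exceedances are $z_i=H^{-1}(x_i-r)$, and the threshold is $u(r)=H^{-1}(x_0-r)$. For $a\in\{\delta,\sigma,\xi\}$, let $\dot x_a(x)$ be the derivative of the solution of (4) at fixed $y$. Define
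$$
v_a(z)=-\dot x_a\{r+H(z)\}\,m(z),\qquad v_r(z)=m(z),\qquad v_\rho(z)=-\nu z/\rho .
$$
The choice of $v_\rho$ uses the familiar fact that, on a fixed domain, changing the range is nearly the same as rescaling the field (Zhang, 2004).

Take $\varepsilon=1/\log D$, $\gamma=1$ and $\kappa=D/\lambda$, where $\lambda$ is any fixed negative power of $D$ with $\Sigma\succeq\lambda I$. Such a power exists by Lemma A.3. For the five indices, put
$$
f_a(r)=\mathcal S(Mv_a),\qquad \mathcal J_{ab}(r)=v_a^\top Mv_b+\sum_{i\in U}(\Sigma M)_{ii}\,v_a'(z_i)\,v_b'(z_i).
$$

Suppose that some sites are censored and some are not. Let $\mathcal Q$ be a largest dyadic cube that contains a site and no censored site, with ties broken in a fixed order. Let $\hat r$ be the median of the density on $(0,x_0)$ proportional to $\pi(r)$ times the uncensored density of $(x_i)_{i\in\mathcal Q}$ given $r$. Evaluating everything at $\hat r$, define
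$$
\hat S=f_\theta-\mathcal J_{\theta r}\mathcal J_{rr}^{-1}f_r,\qquad \hat{\mathcal J}=\mathcal J_{\theta\theta}-\mathcal J_{\theta r}\mathcal J_{rr}^{-1}\mathcal J_{r\theta},
$$
with $0^{-1}=0$. If every site is censored, put $\hat S=0$. If none is, the likelihood contains no multivariate Gaussian distribution function, and we put $\hat S=S$. In all cases, $\hat S$ needs only linear algebra on the exceedances and one-dimensional integration.

**Theorem 4.1.** *Assume (C1) and (C2), and evaluate all quantities at the true $\theta$. As $D\to\infty$:*

1. *$D^{-1/2}(\hat S-S)\to0$ in probability.*
2. *Let $\mathcal E=\{\inf\log X<x_0<\sup\log X\}$, with the extremes taken over $[0,1]^d$. Conditionally on $\mathcal E$, the eigenvalues of $\hat{\mathcal J}/D$ are bounded away from zero and infinity in probability, and both $\hat{\mathcal J}^{-1/2}\hat S$ and $\hat{\mathcal J}^{-1/2}S$ converge in distribution to $N(0,I_4)$.*

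Part 2 shows that $S$ has exact order $\sqrt D$ in every direction, so the error in part 1 is negligible for each parameter. Part 1 extends by summation to any fixed number of independent replicates.

## 5 Discussion

A nugget can remove the Gaussian distribution function without entering the model. The tail properties of the process are then untouched, and no latent field has to be sampled.

The results have limits. Theorem 3.2 does not cover nonlinear marginal parameters or an integrated scale. Its exponent comes from worst-case bounds and should not be read as a numerical efficiency. Theorem 4.1 concerns the score at the true parameter, and so justifies score tests and their inversion. It does not establish uniqueness of roots, and it does not let the number of replicates grow with $D$. We report no numerical experiments.

Finally, the information of order $D$ about $\delta$ arises because $\delta$ enters the marginal transformation (4). For both $S$ and $\hat S$, it depends on the margins being correctly specified.

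## Appendix A Technical Appendix

Write $\Sigma=AA^\top$ and $Z=A\omega$, with $\omega\sim N(0,I)$. Let $a_i^\top$ be the $i$th row of $A$. The symbol $\nabla$ denotes differentiation in $\omega$, with $(\nabla V)_{ik}=\nabla_kV_i$. The norm $\|\cdot\|$ is the Frobenius norm unless marked otherwise. Put
$$
\Pi=A^\top MA,\qquad \zeta=A^{-1}v,\qquad \Gamma=\nabla\zeta=A^{-1}\operatorname{diag}(v_i')A,\qquad B=A^{-1}\dot\Sigma A^{-\top}.
$$
With $\mathcal S_0V=\omega^\top V-\operatorname{div}V$, we have
$$
s=\mathcal S_0\zeta+\tfrac12\mathcal S_0^2B,\qquad f_u=\mathcal S_0(\Pi\zeta)+\tfrac12\mathcal S_0^2(\Pi B\Pi).
$$

### A.1 Preliminary results

The first lemma collects standard facts (Nualart, 2006, Section 1.3; Janson, 1997, Chapter 5).

**Lemma A.1.** *For functions and fields whose displayed derivatives are square integrable,*
$$
\mathrm E(h\,\mathcal S_0V)=\mathrm E(\nabla h\cdot V),\qquad \mathrm E(h\,\mathcal S_0^2G)=\mathrm E\langle\nabla^2h,G\rangle,\tag{5}
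$$
$$
\mathrm E(\mathcal S_0V)^2=\mathrm E|V|^2+\mathrm E\operatorname{tr}\{(\nabla V)^2\},\qquad \mathrm E(\mathcal S_0^2G)^2\le C\sum_{j=0}^2\mathrm E\|\nabla^jG\|^2.\tag{6}
$$
*For smooth fields,*
$$
\zeta\cdot\nabla(\mathcal S_0V)=\zeta\cdot V+\operatorname{tr}(\nabla V\,\nabla\zeta)+\mathcal S_0\{(\nabla V)\zeta\}.\tag{7}
$$
*For $q\ge2$, the $L^q$ norm of a vector-valued polynomial in $\omega$ of degree at most $k$ is at most $q^{k/2}$ times its $L^2$ norm.*

The next lemma is the reason that the dimension does not appear in Theorem 3.2. Call a finite family of vectors $(q^k)$ in $\mathbb R^D$ a *frame* if $\sum_k(q_i^k)^2\le1$ for each $i$. The columns of $A$ form a frame, and differentiating in $z$ along them gives $\nabla$. A single vector with supremum norm at most one is also a frame.

**Lemma A.2.** *We have $0\preceq\Pi\preceq I$, and $\Pi$ is nonincreasing in each $u_i$. Put $\bar\Pi=\Pi+\gamma I$. For $0\le j\le3$ and any $j$ frames, the mixed derivatives of $\Pi$ along them have the form*
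$$
\bar\Pi^{1/2}\,T_{k_1\cdots k_j}\,\bar\Pi^{1/2},\qquad \sum_{k_1,\dots,k_j}T_{k_1\cdots k_j}^2\preceq CL^{2j}I,
$$
*with $T_{k_1\cdots k_j}$ symmetric and $C$ absolute.*

*Proof.* Put
$$
\Omega=\Sigma_0K=\Sigma_0^{1/2}(I+\Sigma_0^{1/2}W\Sigma_0^{1/2})^{-1}\Sigma_0^{1/2}.
$$
Using $K=I-M\Sigma_0$, we find
$$
dM=K\,dW\,K^\top,\qquad dK=-K\,dW\,\Omega,\qquad d\Omega=-\Omega\,dW\,\Omega.\tag{8}
$$
So $M$ increases with $W$, from $0$ at $W=0$ to $\Sigma^{-1}$ at $W=I/\lambda$. This proves the first sentence and the case $j=0$. It also gives $\|K\|_{\rm op}\le\kappa$.

Let $w_0=\gamma/(\kappa^3\lambda)$ and $\bar W=W+w_0I$. Since $w(x)+w_0=w_0e^{\Lambda\beta(x/\varepsilon)}$, we have
$$
|w^{(j)}|\le CL^j(w+w_0).\tag{9}
$$
Put $E=A^\top K\bar W^{1/2}$ and $\bar\Omega=\bar W^{1/2}\Omega\bar W^{1/2}$. We have $KWK^\top=M-M\Sigma_0M\preceq M$ and $w_0\|K\|_{\rm op}^2\|\Sigma\|_{\rm op}\le\gamma$. Hence $EE^\top\preceq\bar\Pi$. Also $w_0\Sigma_0\preceq I$, so the formula for $\Omega$ gives $\|\bar\Omega\|_{\rm op}\le1$.

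By (8), a derivative of order $j\ge1$ is a signed sum, over ordered partitions $(S_1,\dots,S_n)$ of $\{1,\dots,j\}$, of the terms
$$
E\,\Theta_{S_1}\bar\Omega\,\Theta_{S_2}\cdots\bar\Omega\,\Theta_{S_n}E^\top .
$$
Here $\Theta_S$ is diagonal. Its $i$th entry is $w^{(|S|)}/(w+w_0)$, evaluated at $z_i-u_i$, times the product of the $i$th coordinates of the frame vectors indexed by $S$. By (9), the sum of $\Theta_S^2$ over those indices is at most $CL^{2|S|}I$.

The blocks use disjoint indices, and $\bar\Pi^{-1/2}E$ and $\bar\Omega$ are contractions. Multiply a term by $\bar\Pi^{-1/2}$ on both sides and apply it to a fixed vector. Summing the squared norms one block at a time, from the left, gives the bound. ∎

### A.2 Proof of Theorem 3.1

1) Call a continuously differentiable vector or matrix field *observable* if it is a function of $(\max(z_i,u_i))_i$, and if each entry vanishes whenever one of its indices is censored. The fields $Mv$ and $M\dot\Sigma M$ are observable, and so is $\partial(M\dot\mu)$ for constant $\dot\mu$.

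The derivative of an observable field in a censored coordinate is zero. Hence $\mathcal S$ maps observable matrix fields to observable vector fields, and these to $\mathcal F_u$-measurable functions. The mean is zero by (5) with $h=1$.

By (8), each derivative $\partial_j$ of a matrix inserts the rank-one factor $e_je_j^\top$, where $e_j$ is the $j$th coordinate vector. Every term of (2) is therefore a sum, over at most two indices in $U$, of products of entries of a fixed number of matrices and vectors of size $|U|$. This gives (3) and the operation count.

2) If $z_i\ge u_i+\varepsilon$, then $\lambda We_i=e_i$. Hence $M\Sigma e_i=(I-K)e_i+Ke_i=e_i$, which says that $\Pi a_i=a_i$.

Let $h=\prod_ih_i(z_i)$, where each $h_i$ is smooth, is bounded along with its derivatives, and is constant on $(-\infty,u_i+\varepsilon]$. Then $\nabla h$, and the rows and columns of $\nabla^2h$, lie in the span of those $a_i$ with $z_i>u_i+\varepsilon$. Therefore $\Pi\nabla h=\nabla h$ and $\Pi(\nabla^2h)\Pi=\nabla^2h$. By (5),
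$$
\mathrm E(hf_u)=\mathrm E(\nabla h\cdot\zeta)+\tfrac12\mathrm E\langle\nabla^2h,B\rangle=\mathrm E(hs).
$$
These functions $h$ form a multiplicative class that generates $\mathcal F_{u+\varepsilon}$, which proves the claim.

3) By parts 1 and 2, $s_u-f_u=\mathrm E(f_{u-\varepsilon}-f_u\mid\mathcal F_u)$. Apply Jensen's inequality. ∎

### A.3 Proof of Theorem 3.2

The argument for part 1 of Theorem 3.1 applies to $f_u^\sharp$. For a direction in parameter space, put $b=A^{-1}\dot\mu$, $V=\Pi b$ and $G=\Pi B\Pi$. Then
$$
f_u^\sharp=\mathcal S_0V-\mathcal S_0^2(\nabla V)+\tfrac12\mathcal S_0^2G .
$$
Let $s'$ be the uncensored score in a second direction $(b',B')$, so that $\nabla s'=b'+B'\omega$. Integration by parts gives $\mathrm E(V\cdot B'\omega)=\mathrm E\langle\nabla V,B'\rangle$. Hence (5) yields
$$
\mathrm E(f_u^\sharp s')=\mathrm E\big\{b^\top\Pi b'+\tfrac12\operatorname{tr}(\Pi B\Pi B')\big\}.
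$$
So $J=\mathrm E(f_u^\sharp s^\top)$ is symmetric and nonnegative definite.

By Lemma A.2, $\|\nabla^jV\|^2\le CL^{2j}\,b^\top\bar\Pi b$ for $j\le3$. Put $\bar B=\bar\Pi^{1/2}B\bar\Pi^{1/2}$. By the product rule, each derivative of $G$ is a sum of terms $\bar\Pi^{1/2}T\bar BT'\bar\Pi^{1/2}$, where $T$ and $T'$ carry disjoint indices. Lemma A.2 then gives, for $j\le2$,
$$
\|\nabla^jG\|^2\le CL^{2j}\|\bar B\|^2\le CL^{2j}\{\operatorname{tr}(\Pi B\Pi B)+3\gamma\|B\|^2\}.
$$
The uncensored information in this direction is $|b|^2+\|B\|^2/2$. By (6) and part 2 of Theorem 3.1, there is an absolute $C_0$ with
$$
\mathcal I_{u+\varepsilon}\preceq\operatorname{Var}f_u\preceq C_0L^4(J+\gamma\mathcal I),\qquad \operatorname{Var}f_u^\sharp\preceq C_0L^6(J+\gamma\mathcal I).\tag{10}
$$

Put $x=\gamma_0\varepsilon/\kappa\le1$, so that $\gamma=cx^5$ and $\Lambda\le\log\{2/(cx^8)\}$. Then $L^4\gamma\le(1+\Lambda)^4cx\,\gamma_0$. For a small enough absolute $c$, this gives $C_0L^4\gamma\le\gamma_0/2$.

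The first part of (10) now gives $\mathcal I_{u+\varepsilon}\preceq2C_0L^4J$. Consequently $\gamma\mathcal I\preceq(\gamma/\gamma_0)\mathcal I_{u+\varepsilon}\preceq J$, and so $\operatorname{Var}f_u^\sharp\preceq2C_0L^6J$. Since $J$ is nonsingular, so is $\operatorname{Var}f_u^\sharp$. Therefore
$$
\mathcal G(f_u^\sharp)=J(\operatorname{Var}f_u^\sharp)^{-1}J\succeq\frac{J}{2C_0L^6}\succeq\frac{\mathcal I_{u+\varepsilon}}{4C_0^2L^{10}} .
$$
Finally, $L\le C\varepsilon^{-1}\log(2/x)$. ∎

### A.4 Estimates for Matérn fields

Assume (C1) and (C2). Write $\ell=\log D$, so that $L=O(\ell^2)$. Constants may now depend on the model.

**Lemma A.3.**

1. *The smallest eigenvalue of $\Sigma$ is at least $cD^{-2\nu a_0}$.*
2. *For each $n$ there is an orthogonal projection $P$ of rank $\ell^{O(1)}$ with $\max_i|(I-P)a_i|\le\ell^{-n}$.*
3. *The entrywise powers of $\Sigma$ satisfy $\Sigma^{\circ k}\preceq C(1+k)^{1+2\nu+d}\,\Sigma$ for all $k\ge0$.*
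4. *For the range parameter, $\|B+(2\nu/\rho)I\|^2=o(D)$.*

*Proof.* The spectral density satisfies $\varphi(t)\asymp(1+|t|)^{-2\nu-d}$, and
$$
y^\top\Sigma y=\int\Big|\sum_jy_je^{\mathrm it\cdot\mathbf s_j}\Big|^2\varphi(t)\,dt .
$$

1) Take a smooth even bump function of height one and radius $D^{-a_0}$. Its Fourier transform is at most $CD^{2\nu a_0}\varphi$ in modulus, and its quadratic form on the sites is $|y|^2$.

2) We have $|a_i-a_j|^2\le C|\mathbf s_i-\mathbf s_j|^{\min(\nu,1)}$. Project onto the span of the $a_j$ over a net of the sites whose mesh is a suitable negative power of $\ell$.

3) For $k\ge1$, if $k$ vectors sum to $t$, then one of them has norm at least $|t|/k$. Hence
$$
\varphi^{*k}(t)\le k\sup_{|t'|\ge|t|/k}\varphi(t')\le Ck^{1+2\nu+d}\varphi(t).
$$
For $|t|\le t_0$, the function $e^{\mathrm it\cdot\mathbf s}$ on $[0,1]^d$ has a smooth compactly supported extension with bounded Sobolev norms. Fourier inversion and the Cauchy–Schwarz inequality then give
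$$
\Big|\sum_jy_je^{\mathrm it\cdot\mathbf s_j}\Big|^2\le C(t_0)\,y^\top\Sigma y.\tag{11}
$$
Taking $t=0$ covers $k=0$.

4) We have $|\partial_\rho\log\varphi(t)+2\nu/\rho|\le C/(1+|t|^2)$. Let $\Sigma_{t_0}$ be the part of $\Sigma$ from frequencies $|t|\le t_0$, and put $B'=B+(2\nu/\rho)I$. Then
$$
\pm B'\preceq B'':=Ct_0^{-2}I+CA^{-1}\Sigma_{t_0}A^{-\top}.
$$
Since $\operatorname{tr}\{(B''-B')(B''+B')\}\ge0$, we have $\|B'\|\le\|B''\|$. By (11), $\operatorname{tr}(\Sigma^{-1}\Sigma_{t_0})\le C(t_0)$. So $\|B'\|\le Ct_0^{-2}\sqrt D+C'(t_0)$, and $t_0$ is arbitrary. ∎

Let $v$ be a velocity common to all sites, with normalized Hermite coefficients $c_k$. Put
$$
\|v\|_*^2=\sum_k(1+k)^{2+2\nu+d}c_k^2 .
$$
This is bounded by a multiple of $\sum_{j\le j_0}\mathrm E\,v^{(j)}(Z_1)^2$, for a fixed $j_0$. For a fixed vector $b$, put $y=A^{-\top}b$. Part 3 of Lemma A.3 gives
$$
\mathrm E(b\cdot\zeta)^2+\mathrm E|\Gamma^\top b|^2=\sum_k(1+k)c_k^2\,y^\top\Sigma^{\circ k}y\le C|b|^2\|v\|_*^2.\tag{12}
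$$
Summing over an orthonormal basis and using (6), we obtain
$$
\mathrm E(\mathcal S_0\zeta)^2\le \mathrm E|\zeta|^2+\mathrm E\|\Gamma\|^2\le CD\|v\|_*^2.\tag{13}
$$
The same bounds hold on any subset of the sites.

In the next two lemmas, velocities range over a bounded subset of $C_c^\infty(\mathbb R)$. The bounds are uniform over this set and over thresholds.

**Lemma A.4.** *Let $b:\mathbb R^D\to\mathbb R^D$ satisfy $|b|\le1$ and $|b(z)-b(z')|\le\ell^{n_0}\|z-z'\|_\infty$, with $n_0$ fixed. Then, for every $n$,*
$$
\mathrm E\{b(Z)\cdot\zeta\}^2+\mathrm E|\Gamma^\top b(Z)|^2=O(D\ell^{-n}).
$$

*Proof.* Let $\Xi$ be the matrix $(\zeta,\Gamma)$. Let $\Xi_k$ be the same matrix with the Hermite series of $v$ truncated at degree $k=\lceil\sqrt\ell\,\rceil$. The coefficients decay faster than any power, so (13) gives $\mathrm E\|\Xi-\Xi_k\|^2=O(D\ell^{-n})$.

Take $P$ from Lemma A.3 with accuracy $\ell^{-n-n_0-1}$. Outside an event of probability $O(D^{-2})$, we have $\|A(I-P)\omega\|_\infty\le\ell^{-n-n_0}$ and $|P\omega|\le D$. The ball of radius $D$ in the range of $P$ has an $\ell^{-n-n_0}$-net $\{\omega_j\}$ with at most $e^q$ points, where $2\le q\le\ell^{O(1)}$. Outside the exceptional event, $b(Z)$ is within $2\ell^{-n}$ of one of the fixed vectors $b_j=b(A\omega_j)$.

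By (12) and the last part of Lemma A.1,
$$
\mathrm E\max_j|\Xi_k^\top b_j|^2\le\Big(\sum_j\mathrm E|\Xi_k^\top b_j|^q\Big)^{2/q}\le Cq^k=D^{o(1)}.
$$
The approximation error contributes $O(D\ell^{-2n})$. The exceptional event contributes $O(4^k)=D^{o(1)}$, by the Cauchy–Schwarz inequality and the $L^4$ bound for $\Xi_k$. ∎

Write $\nabla(\Pi\zeta)=\Pi\Gamma+N$, where $N$ has columns $(\nabla_k\Pi)\zeta$. The matrix $N$ comes from the sites in the band. Its norm need not be small, but its contribution to traces is.

**Lemma A.5.** *Let tildes refer to a second velocity and threshold. If $F$ is $\tilde\Gamma$, $\tilde\Pi\tilde\Gamma$ or $\tilde N$, then $\mathrm E|\operatorname{tr}(NF)|=O(D/\ell)$.*

*Proof.* Take $P$ with accuracy $\ell^{-5}$. The columns of $\ell^5A(I-P)$ form a frame, so Lemma A.2 gives
$$
\|N\|\le CL|\zeta|,\qquad \|N(I-P)\|\le CL\ell^{-5}|\zeta|.\tag{14}
$$
In particular, $\mathrm E\|F\|^2\le CL^2D$.

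We claim that $\mathrm E\|PF\|^2\le CL^2\ell^{-10}D$. Let $e,e'$ run through an orthonormal basis of the range of $P$, which has $\ell^{O(1)}$ elements. For the first two choices of $F$, apply Lemma A.4 with $b=e$ and $b=\tilde\Pi e$. For the third, use (14) for $\tilde N(I-P)$, and bound $P\tilde NP$ by Lemma A.4 with $b=(CL)^{-1}(e'\cdot\nabla\tilde\Pi)e$. Lemma A.2 supplies the Lipschitz conditions. This proves the claim.

Finally, $|\operatorname{tr}(NF)|\le\|N\|\,\|PF\|+\|N(I-P)\|\,\|F\|$. The expectation of the right side is $O(L^2\ell^{-5}D)=O(D/\ell)$. ∎

### A.5 Proof of Theorem 4.1

If $r\ge x_0$, no site is censored, so we work on $\{r<x_0\}$. Write $\mathrm E_r$ for expectation given $r$. Let $s(r)=(s_\theta,s_r)$ now denote the exact censored score given $r$.

**Step 1: the velocities.** Put $t=\mathcal H(x)-\mathcal H(x_0)$. Differentiating (4) gives
$$
\mathcal H'\dot x_\delta=-\partial_\delta\mathcal H,\qquad \mathcal H'\dot x_\sigma=-\frac{1-e^{-\xi t}}{\sigma\xi},\qquad \mathcal H'\dot x_\xi=\frac{1-e^{-\xi t}-\xi t}{\xi^2}.\tag{15}
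$$
Here $e^{-\mathcal H(x)}=(\alpha e^{-x}-e^{-\alpha x})/(\alpha-1)$, and the cases $\alpha=1$ and $\xi=0$ are understood as limits. These formulas define analytic functions $\dot x_a$ on $x>0$. Since $\mathcal H(x)\le x$, $\mathcal H'$ is increasing and $\xi>-1/2$, these functions and all their derivatives are $O(e^{bx})$ away from zero, for some $b<1/2$.

Cut the velocities off smoothly between $u(r)-1$ and $u(r)$. The derivatives of $m$ are bounded for $z>0$, and are at most a polynomial times $e^{z^2/2}$ for $z<0$. Also $\mathrm Ee^{2bH(Z_1)}<\infty$ for every $b<1/2$. By (13) and part 4 of Lemma A.3,
$$
\{\mathrm E_r|s(r)|^2\}^{1/2}\le n(r)\sqrt D,\qquad n(r)=C\exp\{(|u(r)|+2)^2/4\}.\tag{16}
$$
The function $n$ is integrable on $(0,x_0)$, because $u(r)$ is bounded above and $|dr|=H'(u)\,du\le Ce^{-u^2/2}du$.

Next, the five functions $v_a'$ are linearly independent on every interval. By analyticity, a linear relation would give
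$$
\dot x\{r+H(z)\}\,m(z)=c_0+c_1z\quad\text{for all }z,
$$
where $\dot x$ is a combination of $1,\dot x_\delta,\dot x_\sigma,\dot x_\xi$. Letting $z\to-\infty$ forces $\dot x(r)=0$. The left side is then $O\{H(z)m(z)\}$, which tends to zero. So $c_0=c_1=0$ and $\dot x\equiv0$.

Multiply this identity by $\mathcal H'$. The three functions in (15) have zero derivative at $x=0$, whereas $\mathcal H''(0)=\alpha$. So the coefficient of $1$ is zero. At $x_0$, only $\partial_\delta\mathcal H$ is nonzero, so the coefficient of $\dot x_\delta$ is zero. The remaining two functions vanish at $x_0$ to orders one and two, which proves independence.

**Step 2: truncation.** Restrict $r$ to a compact interval $I_0\subset(0,x_0)$. Multiply the velocities defined in Section 4.2 by a smooth compactly supported cutoff equal to one on $[-z_0,z_0]$. By (13), this changes $s(r)/\sqrt D$ by an amount that tends to zero in $L^2$ as $z_0\to\infty$, uniformly in $D$ and $r\in I_0$.

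For large $z_0$, the statistics $f(r')$ and $\mathcal J(r')$, $r'\in I_0$, are unchanged on the event $\{H(\sup Z)+x_0\le H(z_0)\}$. The probability of this event tends to one as $z_0\to\infty$. So statements of convergence in probability or in distribution may be proved after truncation, and we do this in Steps 3–5.

**Step 3: approximation given the scale.** Put $\Delta_u=\Pi_{u-\varepsilon}-\Pi_u$, where the subscript is the threshold. Apply part 3 of Theorem 3.1, then (6) and Lemma A.5. For $a=\rho$, use also part 4 of Lemma A.3. We obtain
$$
\mathrm E_r\{f_a(r)-s_a(r)\}^2\le2\,\mathrm E\|\Delta_{u(r)}\Xi_r\|^2+o(D),\qquad \Xi_r=(\zeta_a,\Gamma_a).
$$
For each $z$, the matrix $\Pi_u$ decreases from $I$ to $0$ as $u$ increases. Therefore
$$
0\preceq\Delta_u^2\preceq\Delta_u,\qquad \int\Delta_u\,du=\varepsilon I.
$$
The one-dimensional Sobolev inequality gives
$$
\|\Delta_u\Xi_r\|^2\le C\int_{I_0}\big(\|\Delta_u\Xi_{r'}\|^2+\|\Delta_u\partial_{r'}\Xi_{r'}\|^2\big)\,dr'.
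$$
Set $u=u(r)$, integrate over $r$ by changing the variable to $u$, and use (13). Since $\varepsilon\to0$,
$$
\int_{I_0}\mathrm E_r|f(r)-s(r)|^2\,dr\le C\varepsilon D+o(D)=o(D).\tag{17}
$$

We also need derivatives. Note that $\mathcal J_{ab}=\zeta_a^\top\Pi\zeta_b+\operatorname{tr}(\Pi\Gamma_a\Gamma_b)$, so $\mathrm E_r|\mathcal J_{ab}|=O(D)$. Note also that $(\Sigma M)_{ii}=1-\tau_i^2M_{ii}\in[0,1]$ for $i\in U$.

Apply (7) with $V=\Pi\zeta_b$ and $\zeta=\zeta_a$. Its first two terms equal $\mathcal J_{ab}+\operatorname{tr}(N_b\Gamma_a)$. In the third,
$$
(\nabla V)\zeta_a=\Pi A^{-1}(v_b'v_a)(Z)+(\partial_{v_a}\Pi)\zeta_b,
$$
where $\partial_{v_a}$ is differentiation in $z$ along $v_a(Z)$. This vector, and the columns of $\operatorname{diag}(v_a')A$, are bounded multiples of frames. By Lemma A.2, (6) and (13), the third term has second moment $O(L^4D)$. Lemma A.5 and the product rule now give
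$$
\mathrm E_r|\zeta_a\cdot\nabla f_b-\mathcal J_{ab}|=o(D),\qquad \mathrm E_r|\zeta_a\cdot\nabla\mathcal J_{bc}|=O(LD).\tag{18}
$$

With the data held fixed, $d/dr=-\zeta_r\cdot\nabla+\partial_r$, where $\partial_r$ acts on the threshold and the velocities. By the same bounds, $\partial_rf_b=\mathcal S_0\{\partial_r(\Pi\zeta_b)\}$ has second moment $O(L^4D)$, and $\mathrm E_r|\partial_r\mathcal J_{bc}|=O(LD)$. Hence, uniformly on $I_0$,
$$
\mathrm E_r|df_b/dr+\mathcal J_{rb}|=o(D),\qquad \mathrm E_r|d\mathcal J_{bc}/dr|=O(LD).\tag{19}
$$

**Step 4: estimating the scale.** Replacing the true $r$ by $r'$ moves each Gaussian value from $z$ to $z+\eta(z)$, following the flow of $v_r$ for time $r-r'$. We use the flow of the truncated $v_r$ on the whole line. This defines laws $\mathrm P_{r'}$ for the uncensored data. On the event in Step 2, the flow agrees with the true one at all exceedances.

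On any set of sites, a change of variables gives the following finite-dimensional case of the formula of Ramer (1974):
$$
\log\frac{d\mathrm P_{r'}}{d\mathrm P_r}=-\tfrac12|A^{-1}\eta(Z)|^2-\mathcal S_0\{A^{-1}\eta(Z)\}+\sum_i\big[\log\{1+\eta'(Z_i)\}-\eta'(Z_i)\big].\tag{20}
$$
The functions $\eta/(r-r')$ and their $r'$-derivatives form a bounded subset of $C_c^\infty$. By (13) and the Sobolev inequality in $r'$, both $|A^{-1}\eta|$ and $\mathcal S_0(A^{-1}\eta)$ are $|r-r'|\,O_p(\sqrt D)$, uniformly in $r'\in I_0$.

Fix a cube, and consider the event that all its sites exceed. There, $\eta'(z)=m\{z+\eta(z)\}/m(z)-1$. Since $m'<0$, condition (C2) shows that the last sum in (20) is at most $-cD(r-r')^2$. So the maximum likelihood estimate $\tilde r$ over $I_0$, based on this cube, satisfies $\tilde r-r=O_p(D^{-1/2})$.

The posterior median inherits this rate, because $r$ is drawn from the prior that defines it. Indeed, suppose that the cube is uncensored and $|\tilde r-r|>C_1/\sqrt D$ with joint probability at most $\tau$. Then the probability that it is uncensored and that this interval around $\tilde r$ has posterior mass at most $1/2$ is at most $2\tau$. Otherwise the median lies in the interval.

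On $\{\sup Z>u(r)\}$, continuity shows that $\mathcal Q$ lies in a fixed finite family of cubes, apart from an event of arbitrarily small probability. Hence $\hat r-r=O_p(D^{-1/2})$ on this event.

Now apply (20) to all sites. The likelihood ratio is bounded away from zero in probability, uniformly over $|r'-r|\le C_1/\sqrt D$. On the event that it is at least $1/C_2$ throughout this interval, expectations of nonnegative variables under $\mathrm P_r$ are at most $C_2$ times those under $\mathrm P_{r'}$. Integrating (19) over the interval therefore gives
$$
f(\hat r)=f(r)-(\hat r-r)\mathcal J_{\cdot r}(r)+o_p(\sqrt D),\qquad \mathcal J(\hat r)=\mathcal J(r)+o_p(D).\tag{21}
$$

Writing $v'$ for the vector of the five derivatives,
$$
\mathcal J(r)\succeq\sum_{i:\,Z_i\ge u(r)+\varepsilon}v'(Z_i)\,v'(Z_i)^\top.\tag{22}
$$
By (C2) and $m'<0$, we have $\liminf\mathcal J_{rr}/D>0$ on $\{\sup Z>u(r)\}$. Let $\hat c=\mathcal J_{\theta r}(\hat r)/\mathcal J_{rr}(\hat r)$, with $\hat c=0$ if no site exceeds. Then $\hat c=O_p(1)$. By (21) and (17), on the event that some site is censored,
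$$
\hat S=f_\theta(r)-\hat cf_r(r)+o_p(\sqrt D)=s_\theta(r)-\hat cs_r(r)+o_p(\sqrt D).\tag{23}
$$
This includes the case with no exceedance, where $f=0$. In particular, $\hat S=O_p(\sqrt D)$ on this event.

**Step 5: the limit law.** On $\mathcal E$, the field takes every value in an interval just above $u(r)$. By Step 1, we can choose five such values at which the vectors $v'$ are linearly independent. The field stays close to each of them on some cube. So (22) and (C2) show that the smallest eigenvalue of $\mathcal J/D$ has a positive lower limit on $\mathcal E$.

Let $h_0$ be smooth and bounded with bounded derivative, zero on $(-\infty,0]$ and strictly increasing thereafter. Let $h$ be a smooth compactly supported function of $f/\sqrt D$, $\mathcal J/D$, $r$, and the values $h_0\{Z_i-u(r)\}$ at the sites nearest to finitely many fixed points. Given $r$, it is a function of the censored data. Using in turn (17), (5) and (18), we find
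$$
\mathrm E\Big(h\frac{f_a}{\sqrt D}\Big)=\frac{\mathrm E(h\,\mathcal S_0\zeta_a)}{\sqrt D}+o(1)=\frac{\mathrm E(\zeta_a\cdot\nabla h)}{\sqrt D}+o(1)=\sum_b\mathrm E\Big(\frac{\mathcal J_{ab}}D\,\partial_bh\Big)+o(1),
$$
where $\partial_b$ is the derivative in the argument $f_b/\sqrt D$.

The sequence $(f/\sqrt D,\mathcal J/D)$ is tight. Let $(f_*,\mathcal J_*)$ be a subsequential limit, taken jointly with $r$ and the censored field. The last display is Stein's characterization of the normal law. It shows that $f_*\sim N(0,\mathcal J_*)$ given $\mathcal J_*$, $r$ and the censored field.

Up to a null set, $\mathcal E$ is determined by $r$ and the censored field. By (21) and (23), $\hat{\mathcal J}^{-1/2}\hat S\to N(0,I_4)$ given $\mathcal E$. The eigenvalue bounds for $\mathcal J/D$ pass to its Schur complement $\hat{\mathcal J}/D$.

**Step 6: integrating out the scale.** We return to the untruncated quantities, and write $Y$ for the censored data. If some site is censored, the likelihood is an integral over $r\in(0,x_0)$. The integrand vanishes at $x_0$. After the substitution $u=u(r)$, its $\theta$-gradient is locally dominated by a Gaussian function of $u$. Differentiating under the integral gives
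$$
S=\mathrm E\{s_\theta(r)+\partial_\theta\log\pi(r)\mid Y\}.
$$

Let $\mathcal A$ be the event that some site is censored, $|\hat c|\le C_1$ and $|\hat S|\le C_1\sqrt D$. It is determined by $Y$. Let $\chi:(0,x_0)\to[0,1]$ be smooth with compact support, and put $\mathcal R=\hat S-s_\theta+\hat cs_r$. On $\mathcal A$,
$$
\hat S-S=\mathrm E(\chi\mathcal R\mid Y)+\mathrm E\{(1-\chi)(\hat S-s_\theta)\mid Y\}-\hat c\,\mathrm E(\chi s_r\mid Y)-\mathrm E(\partial_\theta\log\pi\mid Y).
$$
We bound the four terms on $\mathcal A$.

- By (16) and (23), $1_{\mathcal A}\chi\mathcal R/\sqrt D$ is bounded in $L^2$ and tends to zero in probability. So the first term is $o(\sqrt D)$ in $L^1$.
- The second term has $L^1$ norm at most $\sqrt D\int_0^{x_0}(1-\chi)(C_1+n)\,\pi\,dr$. Since $n$ is integrable, the integral can be made arbitrarily small by the choice of $\chi$.
- Integration by parts in $r$ gives $\mathrm E(\chi s_r\mid Y)=\mathrm E(\alpha\chi-\chi'\mid Y)$. So the third term is bounded.
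- The fourth term is bounded in $L^1$.

Choose first $C_1$ and then $\chi$, and let $D\to\infty$. This proves part 1. Together with Step 5, it also proves part 2. ∎
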